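# A Short Proof of the Rate-Exponent Trade-off in Joint Communication and Channel Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A codeword carries a message to a receiver and also probes one of two possible channels for a sensor that knows the codeword. Wu and Joudeh gave a single-letter formula for the trade-off between the rate and the two discrimination error exponents, assuming finite alphabets, strictly positive sensing channels and an input cost constraint. We give a short, self-contained proof of their formula. The converse selects one codeword, selects a tilted channel under which the sensor's test is undecided, and applies one inequality three times.

The formula holds when the discrimination error probabilities stay bounded away from one, which is automatic if both exponents are positive. Without this convention it can fail where an exponent is zero. We determine the region exactly in that case too.

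## 1 Introduction

A transmitter encodes a message into a sequence $x^n$. A receiver sees $x^n$ through a discrete memoryless channel $V$ and must recover the message. A sensor, which knows the message, sees $x^n$ through either $P_0$ or $P_1$ and must say which. The problem is to find the rates $R$ and the discrimination error exponents $E_0,E_1$ that one code can attain together.

Wu and Joudeh [1, Theorem 1] answered this with three inequalities, which share an input distribution $P$ and a tilting parameter $s$. The main task in the converse is to find one pair $(P,s)$ that serves all three. We read this pair directly off the code, after which the three inequalities have the same proof.

### 1.1 Related work

Sensing a fixed state while communicating was studied under a minimax criterion by Joudeh and Willems [2] and by Chang et al. [3]. The underlying hypothesis testing trade-off is classical [4], [5], [6].

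The converse in [1] has two separate parts. For sensing, it derives the Shannon–Gallager–Berlekamp bound [5], which says that for each $s$ at least one of two inequalities holds. It then differentiates the divergences in $s$ to locate a value at which both hold. For communication, it passes to a constant-composition subcode, applies Fano's inequality and single-letterizes the mutual information. Achievability uses constrained random coding followed by expurgation.

Seo and Lim [7] extend the formula to a state-dependent communication channel. They use cumulant-generating functions, the optimality of likelihood ratio tests, and Fano's inequality on a subcode. The quantum extension of Khabbazi Oskouei and Mancini [8] combines Fano's inequality on a subcode with the quantum Hoeffding bound. Ahmadipour, Wigger and Shamai prove a strong converse for the Stein exponent by changes of measure on typical sets [9], and they treat two exponents in [10].

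### 1.2 Contribution and comparison

Our converse has three steps.

1. **Choose a codeword.** Decoding sets are disjoint, so one of them is unlikely under the output distribution induced by its own codeword's type. This type is $P$.
2. **Choose the tilt.** Move from $P_0$ to $P_1$ along the tilted channels $P_s$. At some $s$, both decisions of this codeword's test have probability bounded away from zero.
3. **Change measure.** Apply one inequality to the decoding set and to the two decision regions.

Step 2 is the main simplification. Choosing $s$ from the test, instead of from the target exponents, gives both sensing bounds at once. It removes the either-or bound, the derivatives of the cumulant-generating function and the monotonicity argument. Steps 1 and 3 remove Fano's inequality, single-letterization and the concavity of mutual information. The converse never averages input distributions, so the non-convexity that [1] identifies as its obstacle plays no role. For achievability, a greedy construction controls the maximal error without expurgation and meets the cost constraint exactly.

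The individual tools are classical. The tilted channel and the test in Lemma 1(a) come from [5]. The greedy construction is Feinstein's [11], and [1] mentions it as an alternative. Lemma 2 is a form of the standard estimate behind Wolfowitz's strong converse [12]. Measuring decoding sets by an auxiliary output distribution is the meta-converse method [13], and a sum of such distributions over types appears in Hayashi [14]. Type counting is also used in [1]. Our contribution is the choice of tilt in Step 2, which we have not seen in earlier proofs of this theorem, and the resulting reduction of the converse to one inequality.

### 1.3 Notation

Logarithms are natural. The type (empirical distribution) of $x^n\in\mathcal X^n$ is $\hat P_{x^n}$, and $\mathcal P_n$ is the set of all such types. Each letter occurs between $0$ and $n$ times, so $|\mathcal P_n|\le(n+1)^{|\mathcal X|}$. We write $PV$ for the output distribution of the channel $V$ under the input distribution $P$, and $D(\cdot\|\cdot)$ for relative entropy. A superscript $n$ on a distribution or channel denotes its memoryless extension.

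## 2 Problem Setting

The model is that of [1]. The alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite. The communication channel $V:\mathcal X\to\mathcal Y$ is arbitrary, and the sensing channels $P_0,P_1:\mathcal X\to\mathcal Z$ have strictly positive entries. Let $p>0$ be the smallest nonzero entry of these three channels.

Given a cost function $b:\mathcal X\to\mathbb R_+$ and a budget $B$, a sequence $x^n$ is *admissible* if its type belongs to
$$\mathcal P_B=\{P:\mathbb E_P[b(X)]\le B\}.$$
We assume $B\ge\min_x b(x)$ and $|\mathcal Z|\ge2$, since otherwise no code as defined below exists.

### 2.1 Codes and error probabilities

An $(n,M)$-code assigns to each message $w\in\{1,\dots,M\}$:

- an admissible codeword $x^n(w)$;
- a decoding set $\mathcal D_w\subseteq\mathcal Y^n$, these sets being pairwise disjoint;
- a region $\mathcal A_w\subseteq\mathcal Z^n$ on which the sensor decides for $P_0$.

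Outputs outside all decoding sets may be added to any one of them. As in [1], the regions $\mathcal A_w=\emptyset$ and $\mathcal A_w=\mathcal Z^n$ are not allowed. The error probabilities are
$$p_{\mathrm e}=\max_w V^n(\mathcal D_w^c\,|\,x^n(w)),$$
$$\varepsilon_0=\max_w P_0^n(\mathcal A_w^c\,|\,x^n(w)),\qquad \varepsilon_1=\max_w P_1^n(\mathcal A_w\,|\,x^n(w)).$$

### 2.2 Rate-exponent region

**Definition 1.** A non-negative tuple $(R,E_0,E_1)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some $(n,M)$-code satisfies
$$p_{\mathrm e}\le\epsilon,\qquad M\ge e^{n(R-\epsilon)},\qquad \varepsilon_\theta\le e^{-n(E_\theta-\epsilon)}\quad(\theta=0,1).$$
It is *properly achievable* if these codes can also be chosen with $\varepsilon_0,\varepsilon_1\le1-\eta$, for some $\eta>0$ independent of $\epsilon$ and $n$. The closures of the sets of achievable and properly achievable tuples are $\mathcal R$ and $\mathcal R_{\mathrm p}$, respectively.

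The region defined in [1] is $\mathcal R$. If $E_0,E_1>0$, both discrimination errors tend to zero, so the two notions of achievability agree.

## 3 Main Result

For $s\in[0,1]$, the tilted channel is
$$P_s(z|x)=\frac{P_0(z|x)^{1-s}P_1(z|x)^s}{\sum_{z'}P_0(z'|x)^{1-s}P_1(z'|x)^s}.\tag{1}$$
We abbreviate the mutual information and the conditional divergences $D(P_s\|P_\theta|P)$ as
$$I(P)=\sum_xP(x)\,D\big(V(\cdot|x)\,\|\,PV\big),$$
$$D_\theta(s,P)=\sum_xP(x)\,D\big(P_s(\cdot|x)\,\|\,P_\theta(\cdot|x)\big).$$
Let $\mathcal R^\star$ be the set of non-negative tuples that satisfy
$$R\le I(P),\qquad E_0\le D_0(s,P),\qquad E_1\le D_1(s,P)\tag{2}$$
for some $(P,s)\in\mathcal P_B\times[0,1]$. The right-hand sides are continuous on this compact set, so $\mathcal R^\star$ is closed.

**Theorem 1** (the formula of Wu and Joudeh). *In the setting of Section 2, $\mathcal R_{\mathrm p}=\mathcal R^\star$. In particular, $\mathcal R^\star\subseteq\mathcal R$, and a tuple with $E_0,E_1>0$ lies in $\mathcal R$ if and only if it lies in $\mathcal R^\star$.*

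Section 4 contains the two lemmas that we need, and Section 5 proves the theorem.

### 3.1 An example

The statement printed in [1] is $\mathcal R=\mathcal R^\star$. Read literally, it can fail when an exponent is zero, because a test may then be almost always wrong under one hypothesis.

**Example 1.** Let $P_0$ and $P_1$ be binary symmetric channels with crossover probabilities $1/4$ and $1/2$. Then $P_s$ is binary symmetric with crossover probability in $[1/4,1/2]$. Hence $D_1(s,P)\le\log2-h(1/4)$, where $h$ is the binary entropy. However, a region $\mathcal A_w$ consisting of one sequence gives $\varepsilon_1=2^{-n}$. Thus $(0,0,\log2)\in\mathcal R\setminus\mathcal R^\star$.

The degeneracy at zero exponents is noted for constant tests in [7], [8]. The example shows that excluding constant tests does not remove it. Theorem 2 in Section 6 determines the remaining points of $\mathcal R$, so every case of the original statement is settled.

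## 4 Channel Discrimination

Fix $x^n$ of type $P$ and write $U_s=P_s^n(\cdot|x^n)$. Relative entropy is additive, so $D(U_s\|U_\theta)=nD_\theta(s,P)$. The first lemma passes from a tilt to a test, and from a test to a tilt.

**Lemma 1.**

*(a) For every $s\in[0,1]$ there is a set $\mathcal A\subseteq\mathcal Z^n$ with*
$$U_0(\mathcal A^c)\le e^{-nD_0(s,P)},\qquad U_1(\mathcal A)\le e^{-nD_1(s,P)}.$$

*(b) Let $0<\eta\le1/2$. If $U_0(\mathcal A^c)\le1-\eta$ and $U_1(\mathcal A)\le1-\eta$, then there is an $s\in[0,1]$ with*
$$U_s(\mathcal A)\ge\eta,\qquad U_s(\mathcal A^c)\ge\eta.$$

*Proof.* (a) Let $T$ be $\log(U_1/U_0)$ minus its mean under $U_s$. Then
$$\log\frac{U_s}{U_0}=nD_0(s,P)+sT,\qquad \log\frac{U_s}{U_1}=nD_1(s,P)-(1-s)T.$$
Indeed, by (1) the two sides of each identity differ by a constant, and they have the same mean under $U_s$. Take $\mathcal A=\{T\le0\}$. Then $U_0\le e^{-nD_0(s,P)}U_s$ on $\mathcal A^c$, and $U_1\le e^{-nD_1(s,P)}U_s$ on $\mathcal A$. Summing over these sets gives the claim.

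(b) The function $s\mapsto U_s(\mathcal A)$ is continuous. It is at least $\eta$ at $s=0$ and at most $1-\eta$ at $s=1$. Its range is an interval, which therefore meets $[\eta,1-\eta]$. ∎

The second lemma is the only probabilistic estimate in the converse.

**Lemma 2.** *Let $U=\prod_{i=1}^nU^{(i)}$ and $Q=\prod_{i=1}^nQ^{(i)}$ be product distributions on a finite set, with $|\log(U^{(i)}/Q^{(i)})|\le\lambda$ on the support of each $U^{(i)}$. If $U(\mathcal S)\ge\eta>0$, then*
$$\log\frac1{Q(\mathcal S)}\le D(U\|Q)+\frac{\lambda\sqrt n}{\eta}+\log\frac1\eta.$$

*Proof.* Take expectations under $U$. The variable $\ell=\log(U/Q)$ has mean $d=D(U\|Q)$. It is a sum of $n$ independent terms bounded in absolute value by $\lambda$, so its variance is at most $n\lambda^2$. Hence
$$\mathbb E[\ell\,|\,\mathcal S]\le d+\frac{\mathbb E|\ell-d|}{\eta}\le d+\frac{\lambda\sqrt n}{\eta}.$$
By Jensen's inequality,
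$$Q(\mathcal S)\ge U(\mathcal S)\,\mathbb E[e^{-\ell}\,|\,\mathcal S]\ge\eta\,e^{-\mathbb E[\ell|\mathcal S]}.$$
Combining the two bounds proves the lemma. ∎

## 5 Proof of Theorem 1

### 5.1 Achievability

The region $\mathcal R_{\mathrm p}$ is closed, and lowering a coordinate towards zero keeps a tuple in it. By continuity, it suffices to achieve $\big(I(P),D_0(s,P),D_1(s,P)\big)$ properly for a dense set of pairs $(P,s)\in\mathcal P_B\times[0,1]$. We may therefore take $0<s<1$. By moving $P$ slightly towards a cheapest letter, we may also assume that either $\mathbb E_P[b(X)]<B$, or $b=B$ on the support of $P$.

Fix $\epsilon\in(0,1)$, and put $Q=(PV)^n$ and $\gamma=n(I(P)-\epsilon/2)$. Define
$$\mathcal B=\big\{x^n\text{ admissible}:\ D_\theta(s,\hat P_{x^n})\ge D_\theta(s,P)-\epsilon\ \text{ for }\theta=0,1\big\},$$
$$\mathcal T(x^n)=\big\{y^n:\ V^n(y^n|x^n)\ge e^{\gamma}Q(y^n)\big\}.$$
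Summing the last inequality over $\mathcal T(x^n)$ gives $Q(\mathcal T(x^n))\le e^{-\gamma}$.

Let $X^n\sim P^n$, and let $Y^n$ be its output through $V^n$, so that $Y^n\sim Q$. The cost per letter, the two quantities $D_\theta(s,\hat P_{X^n})$, and $\frac1n\log\frac{V^n(Y^n|X^n)}{Q(Y^n)}$ are all averages of i.i.d. variables. The weak law of large numbers gives
$$\Pr\big[X^n\in\mathcal B,\ Y^n\in\mathcal T(X^n)\big]\to1.\tag{3}$$

**Codewords.** For $w=1,2,\dots$, and for as long as possible, choose $x^n(w)\in\mathcal B$ such that
$$\mathcal D_w=\mathcal T(x^n(w))\setminus\bigcup_{v<w}\mathcal D_v\quad\text{satisfies}\quad V^n(\mathcal D_w|x^n(w))\ge1-\epsilon.$$
These sets are nonempty and disjoint, so the process stops after some number $M$ of steps. Let $\mathcal D$ be their union. Since no further choice is possible, $V^n(\mathcal T(x^n)\setminus\mathcal D\,|\,x^n)<1-\epsilon$ for every $x^n\in\mathcal B$. The probability in (3) is therefore at most
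$$1-\epsilon+Q(\mathcal D)\le1-\epsilon+Me^{-\gamma}.$$
For large $n$ this forces $M\ge\frac\epsilon2e^\gamma\ge e^{n(I(P)-\epsilon)}$. By construction, $p_{\mathrm e}\le\epsilon$.

**Tests.** Suppose that both $D_\theta(s,P)$ are positive. We may take $\epsilon$ smaller than both. Applying Lemma 1(a) to each codeword gives
$$\varepsilon_\theta\le e^{-n(D_\theta(s,P)-\epsilon)}\qquad(\theta=0,1).$$
Both errors are eventually at most $1/2$. The tests are then non-constant, and the tuple is properly achievable.

Otherwise, since $0<s<1$, equation (1) shows that $P_0(\cdot|x)=P_1(\cdot|x)$ on the support of $P$. Both target exponents are then zero. For any fixed $z^*\in\mathcal Z$, the test $\mathcal A_w=\{z^n:z_1=z^*\}$ has both errors at most $1-p$, which suffices. Hence $\mathcal R^\star\subseteq\mathcal R_{\mathrm p}$.

### 5.2 Converse

Let $0<\eta\le1/2$, and consider any $(n,M)$-code with $p_{\mathrm e},\varepsilon_0,\varepsilon_1\le1-\eta$.

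**Step 1: choose a codeword.** The decoding sets are disjoint, so
$$\sum_{w=1}^M(\hat P_{x^n(w)}V)^n(\mathcal D_w)\le\sum_{P'\in\mathcal P_n}\sum_{w=1}^M(P'V)^n(\mathcal D_w)\le(n+1)^{|\mathcal X|}.$$
Hence some message $w$, with codeword $x^n$ of type $P\in\mathcal P_B$, satisfies
$$(PV)^n(\mathcal D_w)\le\frac{(n+1)^{|\mathcal X|}}M.$$

**Step 2: choose the tilt.** For this codeword, Lemma 1(b) gives an $s\in[0,1]$ such that $\mathcal A_w$ and $\mathcal A_w^c$ both have probability at least $\eta$ under $U_s=P_s^n(\cdot|x^n)$.

**Step 3: change measure.** In each row of the following table, $U(\mathcal S)\ge\eta$.

| $U$ | $Q$ | $\mathcal S$ | $D(U\Vert Q)$ | Upper bound on $Q(\mathcal S)$ |
|---|---|---|---|---|
| $V^n(\cdot\mid x^n)$ | $(PV)^n$ | $\mathcal D_w$ | $nI(P)$ | $(n+1)^{\lvert\mathcal X\rvert}/M$ |
| $U_s$ | $U_0$ | $\mathcal A_w^c$ | $nD_0(s,P)$ | $\varepsilon_0$ |
| $U_s$ | $U_1$ | $\mathcal A_w$ | $nD_1(s,P)$ | $\varepsilon_1$ |

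Lemma 2 applies to every row with $\lambda=\log(n/p)$, because the single-letter probabilities being compared all lie in $[p/n,1]$. In the first row, $V(y|x_i)>0$ implies $PV(y)\ge P(x_i)V(y|x_i)\ge p/n$. In the other rows $P_s(z|x)\ge p$, since the numerator of (1) is at least $p$ and the denominator is at most one by the weighted AM–GM inequality.

Put
$$\delta_n=\frac{\log(n/p)}{\eta\sqrt n}+\frac{\log(1/\eta)+|\mathcal X|\log(n+1)}n,$$
which tends to zero. The three rows give
$$\frac1n\log M\le I(P)+\delta_n,\tag{4}$$
$$\frac1n\log\frac1{\varepsilon_\theta}\le D_\theta(s,P)+\delta_n\qquad(\theta=0,1).\tag{5}$$

Now let $(R,E_0,E_1)$ be properly achievable, with its constant $\eta$ reduced to at most $1/2$. For any $0<\epsilon\le1/2$, apply (4) and (5) to a code from Definition 1 that is long enough to have $\delta_n\le\epsilon$. The inequalities (2) then hold up to $2\epsilon$ for some $(P,s)\in\mathcal P_B\times[0,1]$. Letting $\epsilon\to0$ along a sequence on which these pairs converge gives $(R,E_0,E_1)\in\mathcal R^\star$. Since $\mathcal R^\star$ is closed, $\mathcal R_{\mathrm p}\subseteq\mathcal R^\star$.

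Finally, a point of $\mathcal R$ with positive exponents is a limit of achievable tuples with positive exponents. These are properly achievable, so the point lies in $\mathcal R_{\mathrm p}$. This proves the last assertion of the theorem. ∎

## 6 Zero Exponents

We now determine $\mathcal R$ itself, where a discrimination error may tend to one. This section is not needed for Theorem 1. Define
$$G_\theta(P)=\sum_xP(x)\max_z\log\frac1{P_\theta(z|x)}.$$
For $x^n$ of type $P$, a least likely output under $P_\theta^n(\cdot|x^n)$ has probability $e^{-nG_\theta(P)}$. Let $\mathcal F_\theta$ be the closed set of non-negative tuples that satisfy
$$E_{1-\theta}=0,\qquad R\le I(P),\qquad E_\theta\le G_\theta(P)$$
for some $P\in\mathcal P_B$.

**Theorem 2.** *In the setting of Section 2, $\mathcal R=\mathcal R^\star\cup\mathcal F_0\cup\mathcal F_1$.*

*Proof.* Theorem 1 gives $\mathcal R^\star\subseteq\mathcal R$. To achieve $\mathcal F_1$, perturb $P$ as in Section 5.1, and let $\mathcal B$ consist of the admissible sequences with $G_1(\hat P_{x^n})\ge G_1(P)-\epsilon$. Then (3) still holds, so the same construction supplies the codewords. Let $\mathcal A_w$ consist of one least likely output under $P_1^n(\cdot|x^n(w))$. This gives $\varepsilon_1\le e^{-n(G_1(P)-\epsilon)}$, while $E_0=0$ places no restriction on $\varepsilon_0$. Hence $\mathcal F_1\subseteq\mathcal R$, and symmetrically $\mathcal F_0\subseteq\mathcal R$.

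Conversely, take an achievable tuple. If both exponents are positive, it lies in $\mathcal R^\star$. Suppose that $E_0=0$. The proof of (4) used only $p_{\mathrm e}\le1-\eta$, so (4) still holds, with $\eta=1/2$, for the type $P$ of some codeword. That codeword's region $\mathcal A_w$ is nonempty, so $\varepsilon_1\ge e^{-nG_1(P)}$. Passing to the limit as in Section 5.2 puts the tuple in $\mathcal F_1$. The case $E_1=0$ is symmetric. The union of the three sets is closed, so it contains $\mathcal R$. ∎

## 7 Concluding Remarks

The two parameters of the Wu–Joudeh formula can be read off any good code. The input distribution is the type of a codeword with a small decoding set, and the tilt is one at which that codeword's test is undecided.

The bounds (4) and (5) hold at every block length and require only that the three maximal error probabilities be at most $1-\eta$. Consequently, $\mathcal R_{\mathrm p}$ does not grow if the maximal decoding error is allowed to be any fixed number below one. Strong converses of this kind are known [9], [10]; here one follows without further argument.
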